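\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\title{A sharp regularity threshold for the stabilization of a spatial elastic manipulator model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The linearized turning motion in Zuyev's model of a flexible manipulator is considered. The beam carries a tip body, sags under gravity, and has $C^2$ stiffnesses and a continuous density $\rho$. A raising angle is called exceptional if some bending mode is unaffected by every control. Zuyev's feedback is asymptotically stabilizing exactly at the other angles. Let $\Lambda$ be the length of the beam times the asymptotic log-Lipschitz constant of $\ln\rho$. It is proved that there are finitely many exceptional angles if $\Lambda<8\pi$ and the platform radius is zero, or if $\Lambda<12\pi$ and the radius is positive. Both constants are sharp: at the critical value there are beams with infinitely many uncontrollable modes at each point of any prescribed countable set of nonzero angles. For zero radius, all possible exceptional sets and their multiplicities are determined.
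\end{abstract}

\section{Introduction}

Lyapunov's direct method yields simple feedback laws for mechanical systems with elastic beams~\cite{ZuBook,KZ}. To obtain asymptotic stability or a decay rate, one must also know that every mode is coupled to the actuator or sensor~\cite{CPSST,ZK}. This can often be checked for planar models with smooth coefficients. For instance, a translating cantilever with a tip body and $C^4$ coefficients is approximately controllable~\cite{CBN}. For a rotating Timoshenko beam, certain singular radii of the driving disk must be excluded~\cite{KS}.

Zuyev~\cite{Zu} studied a spatial manipulator which is raised through an angle $\varphi$, sags under gravity, and turns about a vertical axis. He constructed a feedback that makes the equilibrium of the linearized system stable in the sense of Lyapunov for every $\varphi$. His theorem requires $C^2$ stiffnesses and no smoothness of the density. It leaves open the precompactness and the limit behavior of the trajectories.

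The aim here is to find out how far that theorem can be strengthened for the turning motion. Precompactness follows by a standard argument, and asymptotic stability holds exactly when no mode is uncontrollable (Theorem~1). The question is therefore how large the set of angles with an uncontrollable mode can be. We show that it is finite when the log-Lipschitz constant of $\ln\rho$ is below an explicit threshold (Theorem~2). At the threshold it can contain any countable set of nonzero angles, each with infinite multiplicity, and such beams occur arbitrarily close to any given beam (Theorem~3). If the prescribed set is dense, then at a generic angle no choice of controls achieves a prescribed decay rate.

The closest earlier work on rough coefficients concerns the wave equation. Castro and Zuazua~\cite{CZ} constructed H\"older densities that localize high frequencies. Fanelli and Zuazua~\cite{FZ} proved observability with a finite loss of derivatives for log-Lipschitz densities, and showed that the loss can be infinite for worse moduli of continuity. We use two devices from this line of work, both going back to Colombini, De Giorgi and Spagnolo~\cite{CDS}: frequency-dependent regularization and resonant oscillation of a coefficient. Localization alone makes the boundary values of a mode small, but never zero. In the spatial model, the sag adds a distributed input which can cancel these values exactly. The thresholds $8\pi$ and $12\pi$ come from comparing this input with the sharp localization exponent of the fourth-order problem.

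\section{Equations of Motion}

Fix the length $l>0$, the mass $m>0$ and moment of inertia $J>0$ of the load, the acceleration of gravity $g>0$, and the platform radius $R\ge0$. By a {\em beam} we mean a triple of positive functions
$$
\rho\in C[0,l],\qquad c_z,\,c_y\in C^2[0,l],
$$
which are the mass per unit length and the two bending stiffnesses. We write $c=c_z$. The equilibrium raising angle is denoted by $\varphi\in I=(-\pi/2,\pi/2)$.

The linearized system of~\cite{Zu} splits into a turning part and a raising part, each with its own control. Any obstruction for the turning part is thus an obstruction for the whole linearized system. The turning part is
\begin{equation}
\begin{gathered}
\ddot y+\frac1\rho(cy'')''=\psi u,\qquad \ddot\varphi_T=u,\qquad y|_{x=0}=y'|_{x=0}=0,\\
\Bigl(\ddot y-\frac1m(cy'')'\Bigr)\Big|_{x=l}=\psi(l)u,\qquad
\Bigl(\ddot y'+\frac cJy''\Bigr)\Big|_{x=l}=\psi'(l)u.
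\end{gathered}
\label{pde}
\end{equation}
Here $y(x,t)$ is the lateral deflection, $\varphi_T$ is the turning angle, $u$ is the control, and
$$
\psi(x)=x\cos\varphi-z_0(x)\sin\varphi-R .
$$
The sag $z_0$ is the static deflection of the clamped beam under its own weight and that of the load:
$$
(c_yz_0'')''=-\rho g\cos\varphi,\quad (c_yz_0'')'(l)=mg\cos\varphi,\quad z_0(0)=z_0'(0)=z_0''(l)=0 .
$$
Put
$$
M(x)=m(l-x)+\int_x^l(t-x)\rho(t)\,dt,\qquad f=\frac{g\,c}{c_y}.
$$
Then $c_yz_0''=-gM\cos\varphi$, and so
\begin{equation}
\psi(0)=-R,\qquad \psi'(0)=\cos\varphi,\qquad c\psi''=Mf\sin\varphi\cos\varphi .
\label{psi}
\end{equation}
For given $c$, choosing $c_y$ is the same as choosing a positive $f\in C^2[0,l]$.

The feedback of~\cite{Zu} for system~(\ref{pde}) is
\begin{equation}
u=-\frac1\beta\Bigl\{\alpha\varphi_T+k\dot\varphi_T+\int_0^lcy''\psi''dx+\bigl(cy''\psi'-(cy'')'\psi\bigr)\big|_{x=0}\Bigr\}.
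\label{fb}
\end{equation}
We allow arbitrary gains $\alpha,\beta,k>0$.

\section{Main Results}

Let $H=L_2(0,l)\times\mathbb R^2$ with the inner product
$$
\langle(\zeta,a,b),(\tilde\zeta,\tilde a,\tilde b)\rangle=\int_0^l\rho\,\zeta\tilde\zeta\,dx+ma\tilde a+Jb\tilde b .
$$
A function $\eta\in H^2(0,l)$ is identified with $(\eta,\eta(l),\eta'(l))\in H$. Set $\mathcal V=\{\eta\in H^2(0,l):\eta(0)=\eta'(0)=0\}$. The form $\int_0^lc\,{\eta''}^2dx$ on $\mathcal V$ defines the positive self-adjoint operator
$$
K\eta=\Bigl(\frac{(c\eta'')''}\rho,\,-\frac{(c\eta'')'(l)}m,\,\frac{(c\eta'')(l)}J\Bigr),\qquad D(K)=\mathcal V\cap H^4(0,l),
$$
which has a compact inverse. Let $e_n$ be a real orthonormal basis of eigenfunctions, with eigenvalues $\lambda_n=\mu_n^4$ in increasing order. Neither $e_n$ nor $\lambda_n$ depends on $\varphi$ or $c_y$. Two integrations by parts give
\begin{equation}
\langle K\eta,\psi\rangle=\int_0^lc\eta''\psi''dx+\bigl(c\eta''\psi'-(c\eta'')'\psi\bigr)\big|_{x=0},\qquad \eta\in D(K).
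\label{green}
\end{equation}

Up to an equivalent norm and the order of the components, the state space of~\cite{Zu} is $X=\mathcal V\times H\times\mathbb R^2$. For $\xi=(\eta,v,\phi,\omega)\in X$, system~(\ref{pde}) becomes
\begin{equation}
\dot\xi=A\xi+Bu,\qquad A\xi=(v,-K\eta,\omega,0),\qquad B=(0,\psi,0,1),
\label{sys}
\end{equation}
with $D(A)=D(K)\times\mathcal V\times\mathbb R^2$. The feedback~(\ref{fb}) reads $\beta u=-\alpha\phi-k\omega-\langle K\eta,\psi\rangle$. The coordinates $\eta_n=\langle\eta,e_n\rangle$ and $v_n=\langle v,e_n\rangle$ of a mild solution with $u\in L^1_{\rm loc}$ satisfy
\begin{equation}
\dot\eta_n=v_n,\qquad \dot v_n=-\lambda_n\eta_n+b_nu,\qquad b_n=b_n(\varphi)=\langle\psi,e_n\rangle .
\label{modal}
\end{equation}

We call the $n$th mode {\em hidden} at $\varphi$ if $b_n(\varphi)=0$. Its energy $\lambda_n\eta_n^2+v_n^2$ is then constant under every control. Let $\nu(\varphi)\in\{0,1,2,\dots,\infty\}$ be the number of hidden modes. The angle $\varphi$ is {\em exceptional} if $\nu(\varphi)>0$.

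To compute $b_n$, define
$$
P_n=(ce_n'')(0),\qquad Q_n=(ce_n'')'(0),\qquad D_n[f]=\int_0^lMfe_n''\,dx .
$$
Formulae~(\ref{psi}) and~(\ref{green}) give
\begin{equation}
\lambda_nb_n(\varphi)=P_n\cos\varphi+RQ_n+D_n[f]\sin\varphi\cos\varphi .
\label{bn}
\end{equation}
Since $M''=\rho$, $M(l)=0$ and $M'(l)=-m$, every $f\in C^2[0,l]$ satisfies
\begin{equation}
D_n[f]=\int_0^l(Mf)''e_n\,dx+mf(l)e_n(l),\qquad \sup_n|D_n[f]|\le C\|f\|_{C^2}.
\label{Dn}
\end{equation}
Moreover,
\begin{equation}
P_nQ_n<0\quad\mbox{for all }n,
\label{sign}
\end{equation}
by the positivity argument of Leighton and Nehari~\cite{LN}. Indeed, suppose that $P_n,Q_n\ge0$. They cannot both vanish. The functions $e_n$, $e_n'$, $ce_n''$, $(ce_n'')'$ solve a cyclic first-order system with positive coefficients, so all four are positive on $(0,l]$. This contradicts the condition $-(ce_n'')'(l)=\lambda_nme_n(l)$. The same applies to $-e_n$. As the argument is valid for every eigenfunction, all eigenvalues are simple.

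\medskip
{\bf Theorem~1.} {\em For every beam and every $\varphi\in I$, all semitrajectories of the closed-loop system~(\ref{sys}),~(\ref{fb}) are precompact in $X$. Let $\Pi\xi=(\Pi_0\eta,\Pi_0v,0,0)$, where $\Pi_0$ is the orthogonal projection onto the closed span of the hidden modes. Then
$$
\|\xi(t)-\exp(tA)\Pi\xi(0)\|_X\to0\quad\mbox{as }t\to+\infty .
$$
In particular, the equilibrium is strongly asymptotically stable if and only if $\nu(\varphi)=0$.}

{\em Proof.} Let $\tilde A$ be the closed-loop operator on $D(A)$. The functional of~\cite{Zu},
$$
2V=\alpha\phi^2+\beta\omega^2+\|v-\psi\omega\|_H^2+\int_0^lc\,{\eta''}^2dx,
$$
is the square of an equivalent norm on $X$, and $\dot V=-k\omega^2$. The equation $\tilde A\xi=\hat\xi$ has the unique solution
$$
v=\hat\eta,\quad\omega=\hat\phi,\quad\eta=K^{-1}(\psi\hat\omega-\hat v),\quad
\alpha\phi=-\beta\hat\omega-k\hat\phi-\langle K\eta,\psi\rangle .
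$$
Thus $\tilde A$ is dissipative and has a compact inverse. By the Lumer--Phillips theorem~\cite{Pazy} it generates a contraction semigroup. Semitrajectories starting in $D(A)$ are bounded in the graph norm, hence precompact. By density, all semitrajectories are precompact.

The projection $\Pi$ commutes with $A$, we have $\Pi B=0$, and the feedback vanishes on $\Pi D(A)$. So $\Pi$ commutes with $\tilde A$, and $\tilde A=A$ on its range. Consider an eigenvector of $\tilde A$ with an imaginary eigenvalue, which must be nonzero. The formula for $\dot V$ gives $\omega=0$, and then $\phi=u=0$. Hence $\eta$ is an eigenfunction of $K$ with $\langle K\eta,\psi\rangle=0$, and the eigenvector lies in the range of $\Pi$. The restriction of $\tilde A$ to $\ker\Pi$ therefore has no imaginary spectrum. A bounded $C_0$ semigroup whose generator has no imaginary spectrum tends strongly to zero~\cite{AB,LV}. $\square$

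\medskip
We measure the roughness of the density by the dimensionless number
$$
\Lambda(\rho)=l\,\limsup_{\delta\to0}\ \sup_{|x_1-x_2|\le\delta}\frac{|\ln\rho(x_1)-\ln\rho(x_2)|}{\delta\ln(1/\delta)} .
$$
It vanishes for Lipschitz densities. If it is finite, then $\rho$ is H\"older continuous with every exponent less than one. Put
$$
\Lambda_*=8\pi\ \mbox{ if }R=0,\qquad \Lambda_*=12\pi\ \mbox{ if }R>0 .
$$
The next two theorems are the main results of the paper. Finite sets are regarded as countable.

\medskip
{\bf Theorem~2.} {\em For every beam, the set of exceptional angles is countable. If $\Lambda(\rho)<\Lambda_*$, then $\sum_{\varphi\in I}\nu(\varphi)<\infty$. In this case the feedback~(\ref{fb}) asymptotically stabilizes system~(\ref{sys}) at all but finitely many angles.}

\medskip
{\bf Theorem~3.} {\em Let $(\rho_0,c_z,c_y^0)$ be any beam and let $\varepsilon>0$. There is a density $\rho$ with $\|\rho-\rho_0\|_\infty<\varepsilon$ and $\Lambda(\rho)=\Lambda_*$ that has the following properties.

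{\rm(a)} For every countable set $E\subset I\setminus\{0\}$, there is a stiffness $c_y$ with $\|c_y-c_y^0\|_{C^2}<\varepsilon$ such that the beam $(\rho,c_z,c_y)$ has $\nu(\varphi)=\infty$ for all $\varphi\in E$.

{\rm(b)} Let $R=0$. A function $I\to\{0,1,2,\dots,\infty\}$ is the function $\nu$ of some beam if and only if it vanishes at $0$ and outside a countable set. Each such function is realized by a beam $(\rho,c_z,c_y)$ with a suitable $c_y$, and with $\|z_0\|_{C^2}<\varepsilon$ at all angles.}

\medskip
The proofs compare $D_n[f]$ with the leading boundary term in~(\ref{bn}). To treat both cases together, set
$$
p_n=|P_n|,\ d=2\ \mbox{ if }R=0;\qquad p_n=|Q_n|,\ d=3\ \mbox{ if }R>0 .
$$
Then $\Lambda_*=4\pi d$. We first describe a high mode by an amplitude and a phase. The notation $a\asymp b$ means $C^{-1}b\le a\le Cb$, and differential relations hold almost everywhere.

\medskip
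{\bf Lemma~1.} {\em Let $e=e_n$, $\mu=\mu_n$, $L=\ln\mu$, and let $s$ be a Lipschitz function such that
\begin{equation}
\|\ln\rho\|_\infty\le C_0,\qquad\|s-\ln\rho\|_\infty\le C_0/\mu,\qquad\|s'\|_\infty\le C_0L .
\label{approx}
\end{equation}
Put $q=\mu(\exp(s)/c)^{1/4}$. If $\mu$ is large enough, there are Lipschitz functions $r>0$ and $\theta$ on $[0,l]$ with $\theta(0)=-\pi/4+O(L/\mu)$ and
\begin{equation}
(\ln r)'=-\frac{s'}8\cos2\theta+\mathcal E_1,\qquad\theta'=q+\frac{s'}8\sin2\theta+\mathcal E_2,
\label{pruefer}
\end{equation}
where
\begin{equation}
|\mathcal E_i|\le CL,\qquad\int_{x_1}^{x_2}|\mathcal E_i|\,dx\le C\Bigl(x_2-x_1+\frac{L^2}\mu\Bigr)\quad(0\le x_1\le x_2\le l).
\label{err}
\end{equation}
Furthermore,
\begin{equation}
C^{-1}\le\max r\le C\sqrt L,\qquad|P_n|\asymp\mu^2r(0),\qquad|Q_n|\asymp\mu^3r(0),
\label{size}
\end{equation}
\begin{equation}
|e|+\mu^{-1}|e'|+\mu^{-2}|ce''|+\mu^{-3}|(ce'')'|\le C\sqrt L\quad\mbox{on }[0,l].
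\label{sup}
\end{equation}
All constants, including the lower bound on $\mu$, depend only on $C_0,c,l,m,J$.}

\medskip
We shall repeatedly use an averaging estimate. Let $q$ be as in the lemma, and let $\Phi$ be a fixed bounded, piecewise continuous, periodic function with mean $\bar\Phi$. Let $\Theta$ and $h$ be Lipschitz, with $\Theta'=q+O(L)$, $h=O(1)$ and $h'=O(L)$. Then
\begin{equation}
\int_{x_1}^{x_2}\bigl(\Phi(\Theta)-\bar\Phi\bigr)h\,dx=O(L/\mu).
\label{av}
\end{equation}
To see this, insert the factor $\Theta'/q=1+O(L/\mu)$ and integrate by parts. The primitive of $\Phi-\bar\Phi$ is bounded, and $(h/q)'=O(L/\mu)$.

\medskip
{\em Proof of Lemma~1.} Define
$$
Y=(y_0,y_1,y_2,y_3)=\Bigl(\frac{cq^3}{\mu^3}\Bigr)^{1/2}\Bigl(e,\ \frac{e'}q,\ \frac{ce''}{cq^2},\ \frac{(ce'')'}{cq^3}\Bigr).
$$
We have $q\asymp\mu$, $q'/q=s'/4+O(1)$ and $\rho\exp(-s)=1+O(1/\mu)$. So the equation $(ce'')''=\mu^4\rho e$ becomes
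$$
y_j'=qy_{j+1}+\frac{3-2j}8s'y_j+O(|Y|),\qquad j=0,1,2,3,\quad y_4=y_0 .
$$
We separate the oscillating and exponential components by setting
$$
w_1=\frac{y_0-y_2}2,\qquad w_2=\frac{y_1-y_3}2,\qquad w_\pm=\frac{y_0+y_2\pm(y_1+y_3)}{2\sqrt2}.
$$
Let $W^2=w_1^2+w_2^2+w_+^2+w_-^2=|Y|^2/2$, which is positive, and let $\delta_\pm=|w_\pm|/W$. Then
\begin{equation}
\begin{aligned}
w_1'&=qw_2+\tfrac18s'w_1+O\bigl(W(1+L\delta_++L\delta_-)\bigr),\\
w_2'&=-qw_1-\tfrac18s'w_2+O\bigl(W(1+L\delta_++L\delta_-)\bigr),\\
w_\pm'&=\pm qw_\pm+O(LW).
\end{aligned}
\label{w}
\end{equation}
It follows that $W'/W=q(\delta_+^2-\delta_-^2)+O(L)$, and hence
\begin{equation}
\delta_+'\ge q\delta_+(1-\delta_+^2)-CL,\qquad\delta_-'\le-q\delta_-(1-\delta_-^2)+CL .
\label{cone}
\end{equation}

At $x=0$ we have $y_0=y_1=0$. At $x=l$ the boundary conditions are
\begin{equation}
(ce'')'=-\mu^4me,\qquad ce''=\mu^4Je',
\label{tip}
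\end{equation}
so $y_0=O(W/\mu)$ and $y_1=O(W/\mu^3)$ there. Since
$$
w_+^2+w_-^2-w_1^2-w_2^2=y_0y_2+y_1y_3,
$$
we get $\delta_+^2+\delta_-^2=1/2+O(1/\mu)$ at both ends. In particular $\delta_\pm<3/4$ there.

For large $\mu$, the inequalities~(\ref{cone}) show that $\delta_+$ is increasing whenever it is near $3/4$, and $\delta_-$ is decreasing whenever it is near $3/4$. Therefore $\delta_\pm\le3/4$ on $[0,l]$. Integrating~(\ref{cone}) from $l$ and from $0$, respectively, now gives
\begin{equation}
\delta_+(x)\le\exp\Bigl(-\frac{\mu(l-x)}C\Bigr)+\frac{CL}\mu,\qquad
\delta_-(x)\le\exp\Bigl(-\frac{\mu x}C\Bigr)+\frac{CL}\mu .
\label{layer}
\end{equation}
At each point one of $\delta_\pm$ is $O(L/\mu)$ and the other is at most $3/4$. Thus $r=(w_1^2+w_2^2)^{1/2}\ge W/2$.

Write $w_1=r\sin\theta$ and $w_2=r\cos\theta$. Then~(\ref{w}) gives~(\ref{pruefer}) with $|\mathcal E_i|\le C(1+L\delta_++L\delta_-)$, and~(\ref{layer}) gives~(\ref{err}). At $x=0$,
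$$
w_+=-r\sin(\theta+\pi/4),\qquad y_2=-2r\sin\theta,\qquad y_3=-2r\cos\theta .
$$
Since $\delta_+(0)=O(L/\mu)$, we obtain the stated value of $\theta(0)$ after subtracting a multiple of $\pi$ from $\theta$, which does not affect~(\ref{pruefer}). The estimates of $P_n$ and $Q_n$ follow.

The left-hand side of~(\ref{sup}) is at most $Cr$. Together with~(\ref{tip}), this gives $1=\|e\|_H\le C\max r$. Conversely, $|(\ln r)'|\le CL$, so $r\ge C^{-1}\max r$ on some interval of length $1/L$. On this interval $(y_0/r)^2=\sin^2\theta+O(\delta_++\delta_-)$. By~(\ref{av}) and~(\ref{layer}), the integral of $(y_0/r)^2$ over it is $1/(2L)+O(L/\mu)$. Hence $1\ge\int_0^l\rho e^2dx\ge(\max r)^2/(CL)$, which completes the proof of~(\ref{size}) and~(\ref{sup}). $\square$

\medskip
From now on, $L_n=\ln\mu_n$.

\medskip
{\bf Lemma~2.} {\em Let $\Lambda(\rho)<\infty$. Then, for all large $n$, estimate~(\ref{sup}) holds and
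\begin{equation}
|Q_n|\asymp\mu_n|P_n|,\qquad p_n\ge\mu_n^{\,d-\Lambda(\rho)/(4\pi)-o(1)},
\label{lower}
\end{equation}
\begin{equation}
\Bigl|\int_0^lG\rho e_n\,dx\Bigr|+\Bigl|\int_0^lGe_n\,dx\Bigr|\le C\|G\|_{C^1}\frac{L_n^{3/2}}{\mu_n},\qquad G\in C^1[0,l].
\label{osc}
\end{equation}}

{\em Proof.} Let $s$ be the piecewise linear interpolant of $\ln\rho$ on a uniform grid with step comparable to $1/(\mu_nL_n)$. Then~(\ref{approx}) holds with $C_0$ independent of $n$, and
$$
\|s'\|_\infty\le\bigl(\Lambda(\rho)/l+o(1)\bigr)L_n .
$$
Apply Lemma~1. By~(\ref{av}), $\int_0^l|\cos2\theta|\,dx=2l/\pi+o(1)$. Therefore
$$
\ln\frac{\max r}{r(0)}\le\frac{\|s'\|_\infty}8\int_0^l|\cos2\theta|\,dx+C\le\Bigl(\frac{\Lambda(\rho)}{4\pi}+o(1)\Bigr)L_n,
$$
and~(\ref{lower}) follows from~(\ref{size}).

For a Lipschitz function $G$, substitute $\rho e_n=(ce_n'')''/\lambda_n$ and integrate by parts once. By~(\ref{sup}),
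$$
\Bigl|\int_0^lG\rho e_n\,dx\Bigr|\le C\bigl(\|G\|_\infty+\|G'\|_\infty\bigr)\frac{\sqrt{L_n}}{\mu_n}.
$$
To bound the second integral in~(\ref{osc}), apply this to $G\exp(-s)$ and use $\rho\exp(-s)=1+O(1/\mu_n)$. $\square$

\medskip
{\em Proof of Theorem~2.} By~(\ref{bn}) and~(\ref{sign}), each $b_n$ is a nonzero trigonometric polynomial in $\varphi$. It has finitely many zeros in $I$, so the exceptional set is countable.

If $\Lambda(\rho)<4\pi d$, then $p_n\to\infty$ by~(\ref{lower}), while $D_n[f]$ is bounded by~(\ref{Dn}). For $R=0$ it follows that $\lambda_nb_n=P_n(1+o(1))\cos\varphi$. For $R>0$ it follows that $\lambda_nb_n=RQ_n(1+o(1))$. Both relations are uniform in $\varphi$, so only finitely many $b_n$ have a zero in $I$. The last assertion follows from Theorem~1. $\square$

\medskip
The next lemma shows that the exponent in~(\ref{lower}) is attained at the threshold.

\medskip
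{\bf Lemma~3.} {\em For fixed $c$, every positive continuous function on $[0,l]$ is a uniform limit of densities $\rho$ such that}
\begin{equation}
\Lambda(\rho)=4\pi d,\qquad\liminf_{n\to\infty}p_nL_n^3=0 .
\label{crit}
\end{equation}

{\em Proof.} We first localize a single mode. Fix a Lipschitz function $\sigma$ and a number $a>4\pi d/l$. In this step the constants may depend on both. Let
$$
S(t)=-\int_0^t\operatorname{sgn}\cos2\tau\,d\tau .
$$
This function is odd and $\pi$-periodic. The means of $S$, $S'\sin2t$ and $S'\cos2t$ are $0$, $0$ and $-2/\pi$. For large real $N$, put
$$
\kappa=\Bigl(\frac{\exp\sigma}c\Bigr)^{1/4},\qquad\Theta(x)=N\int_0^x\kappa\,dt-\frac\pi4,\qquad
\Delta_N=\frac{a\ln N}{N\kappa}\,S(\Theta).
$$
Then
\begin{equation}
\Delta_N=O\Bigl(\frac{\ln N}N\Bigr),\qquad\Delta_N'=a\ln N\,S'(\Theta)+O\Bigl(\frac{\ln N}N\Bigr).
\label{Delta}
\end{equation}

Let $\mu_n^0$ and $\mu_n(N)$ correspond to the densities $\exp\sigma$ and $\exp(\sigma+\Delta_N)$. By the minimax principle, adding a function $\Delta$ to $\ln\rho$ changes $\ln\lambda_n$ by at most $\|\Delta\|_\infty$. Hence $\mu_n(N)$ is continuous in $N$, and for large $n$ the difference $\mu_n(N)-N$ changes sign on $[\mu_n^0/2,2\mu_n^0]$. There are thus arbitrarily large $N$ and $n$ with $\mu_n(N)=N$.

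For such a pair, apply Lemma~1 with $s=\ln\rho=\sigma+\Delta_N$, $\mu=N$ and $L=\ln N$. We have
$$
q=\Theta'\exp(\Delta_N/4)=\Theta'+\tfrac14aL\,S(\Theta)+O(L^2/N).
$$
The phase difference $\vartheta=\theta-\Theta$ therefore satisfies $\vartheta(0)=o(1)$ and
$$
\vartheta'=aL\Bigl(\frac14S(\Theta)+\frac18S'(\Theta)\sin(2\Theta+2\vartheta)\Bigr)+\mathcal E_2+O(1).
$$
In particular $\vartheta'=O(L)$. Expand the sine and apply~(\ref{av}) with $h=1$, $\cos2\vartheta$ and $\sin2\vartheta$. Together with~(\ref{err}), this gives
\begin{equation}
\vartheta(x_2)-\vartheta(x_1)=-\frac{aL}{4\pi}\int_{x_1}^{x_2}\sin2\vartheta\,dx+O\Bigl(x_2-x_1+\frac{L^2}N\Bigr).
\label{lock}
\end{equation}

Fix $\tau\in(0,\pi/8)$. If $|\vartheta|$ reached $2\tau$, there would be an interval $[x_1,x_2]$ on which it passes from $\tau$ to $2\tau$ and stays between these values. Then~(\ref{lock}) would give
$$
\tau\le\Bigl(C-\frac{aL}{4\pi}\sin2\tau\Bigr)(x_2-x_1)+\frac{CL^2}N,
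$$
which is false for large $N$. So $\vartheta\to0$ uniformly. Averaging the first equation of~(\ref{pruefer}) in the same way, we find
$$
\ln\frac{r(l)}{r(0)}=\frac{aL}{4\pi}\int_0^l\cos2\vartheta\,dx+O(1)=\Bigl(\frac{al}{4\pi}+o(1)\Bigr)L .
$$
By~(\ref{size}), $p_n\le N^{d-al/(4\pi)+o(1)}$. Since $al>4\pi d$, the product $p_nL_n^3$ tends to zero along these pairs.

We now iterate. Start with a Lipschitz function $\sigma_0$ close to the logarithm of the given function, and a tolerance $\varepsilon_0>0$. For $j\ge1$, let $\sigma_j=\sigma_{j-1}+\Delta^{(j)}$, where $\Delta^{(j)}$ is the perturbation above with $\sigma=\sigma_{j-1}$, $a=4\pi d/l+1/j$ and $N=N_j$. By~(\ref{Delta}), we can take $N_j$ so large that
$$
\|(\Delta^{(j)})'\|_\infty\le\Bigl(\frac{4\pi d}l+\frac2j\Bigr)\ln N_j,\qquad\ln N_j\ge j\sum_{i<j}\ln N_i,
$$
$$
\|\Delta^{(j)}\|_\infty\le\frac{\ln^2N_j}{N_j}\le2^{-j}\min\{N_j^{-1/2},\varepsilon_0,\dots,\varepsilon_{j-1}\},
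$$
and so that $p_nL_n^3<1/j$ for some mode $n\ge j$ of the density $\exp\sigma_j$.

We then choose $\varepsilon_j>0$ so that this last inequality persists whenever $\|\ln\rho-\sigma_j\|_\infty\le\varepsilon_j$. This is possible because $p_n$ is continuous in $\rho\in C[0,l]$. Indeed, along a convergent sequence of densities the functions $e_n$ are bounded in $C^4[0,l]$. Each of their limit points in $C^3[0,l]$ is the normalized $n$th eigenfunction of the limit density, up to sign.

The density $\rho=\exp(\lim\sigma_j)$ satisfies $\|\ln\rho-\sigma_j\|_\infty\le\varepsilon_j$ for all $j\ge0$. So it is close to the given function and has the second property in~(\ref{crit}).

To estimate $\Lambda(\rho)$, take a small $\delta>0$ and choose $j$ with $N_j^{1/2}\le1/\delta<N_{j+1}^{1/2}$. Consider increments over a distance at most $\delta$. The increment of $\sigma_{j-1}$ is at most
$$
C\delta\Bigl(1+\frac{\ln N_j}j\Bigr)=o\bigl(\delta\ln(1/\delta)\bigr).
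$$
That of $\sum_{i>j}\Delta^{(i)}$ is at most $2N_{j+1}^{-1/2}<2\delta$. If $\delta>N_j^{-1}\ln^2N_j$, the increment of $\Delta^{(j)}$ is also at most $2\delta$. Otherwise $\ln N_j\le(1+o(1))\ln(1/\delta)$, and this increment is at most $(4\pi d/l+o(1))\,\delta\ln(1/\delta)$. Hence $\Lambda(\rho)\le4\pi d$. Strict inequality would imply $p_n\to\infty$ by~(\ref{lower}), so equality holds. $\square$

\medskip
For such a density, a small change of $f$ can adjust one coefficient $D_n$ on the scale of $p_n$, while every other $D_i$ changes little on the scale of $p_i$.

\medskip
{\bf Lemma~4.} {\em Let $\rho$ satisfy~(\ref{crit}) and let $\epsilon>0$. There are arbitrarily large $n$ for which some $F\in C^2[0,l]$ satisfies}
$$
\|F\|_{C^2}\le\epsilon,\qquad D_n[F]=p_n,\qquad|D_i[F]|\le\epsilon p_i\quad(i\ne n).
$$

{\em Proof.} By~(\ref{lower}), $p_i\ge\mu_i^{-o(1)}$. So for $\tau\in(0,1/8)$ there is an index $n=n(\tau)$ that minimizes $p_i\mu_i^\tau\ln^3(\mu_i+3)$ over $i\ge1$. By~(\ref{crit}), the minimum tends to zero as $\tau\to0$. Hence $n\to\infty$ and $p_nL_n^3\to0$. The function $t^{-1/8}\ln^3(t+3)$ eventually decreases, so for small $\tau$ minimality gives
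\begin{equation}
p_i\ge p_n\quad(i<n),\qquad p_i\ge p_n(\mu_n/\mu_i)^{1/4}\quad(i>n).
\label{min}
\end{equation}

Write $L=L_n$. Choose a smooth function $\chi$ equal to $1$ on $[0,l-2L^{-2}]$ and to $0$ on $[l-L^{-2},l]$, with $|\chi^{(j)}|\le CL^{2j}$ for $0\le j\le3$. Put
$$
h=\frac{ce_n''}{\lambda_n},\qquad F_*=\frac{\chi h}M,\qquad G=2\chi'h'+\chi''h .
$$
We have $h''=\rho e_n$, and~(\ref{sup}) gives $|h^{(j)}|\le C\sqrt L\,\mu_n^{j-2}$ for $j=0,1,2$. Also $M\ge mL^{-2}$ on the support of $\chi$. Therefore
$$
\|F_*\|_{C^2}+\|G\|_{C^1}\le CL^{5/2},\qquad\|G\|_\infty\le CL^{5/2}/\mu_n .
$$
By~(\ref{Dn}),
$$
D_i[F_*]=\int_0^l(\chi\rho e_n+G)e_i\,dx=\bigl\langle(\chi e_n+G/\rho,0,0),e_i\bigr\rangle .
$$
By~(\ref{sup}) and~(\ref{tip}), the vector $(\chi e_n+G/\rho,0,0)$ lies within $CL^{-1/2}$ of $e_n$ in $H$. Thus
\begin{equation}
D_n[F_*]=1+O(L^{-1/2}),\qquad|D_i[F_*]|\le CL^{-1/2}\quad(i\ne n).
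\label{near}
\end{equation}

For $i>n$ there is a second bound. Since $\int_0^lc\,{e_i''}^2dx=\lambda_i$ and $\|(\chi e_n)''\|_{L_2}\le C\mu_n^2$,
$$
\Bigl|\int_0^l\chi\rho e_ne_i\,dx\Bigr|=\frac1{\lambda_i}\Bigl|\int_0^lc(\chi e_n)''e_i''\,dx\Bigr|\le C\frac{\mu_n^2}{\mu_i^2}.
$$
By~(\ref{osc}), $|\int_0^lGe_i\,dx|\le CL_i^4/\mu_i$. Hence $|D_i[F_*]|\le C(\mu_n/\mu_i)^{1/2}$. Taking the geometric mean with~(\ref{near}) gives
$$
|D_i[F_*]|\le CL^{-1/4}(\mu_n/\mu_i)^{1/4}\qquad(i>n).
$$
With~(\ref{min}) and~(\ref{near}), this shows that $p_n|D_i[F_*]|\le CL^{-1/4}p_i$ for all $i\ne n$. Since $p_nL^{5/2}\to0$, the function $F=p_nF_*/D_n[F_*]$ has the required properties when $\tau$ is small. $\square$

\medskip
{\em Proof of Theorem~3.} Take $\rho$ from Lemma~3. Let $f_0\in C^3[0,l]$ be positive, and let $\varphi_1,\varphi_2,\dots$ be a finite or infinite sequence in $I\setminus\{0\}$, with repetitions allowed. We shall find a small $\tilde f$ and distinct indices $n_j$ such that, for $f=f_0+\tilde f$, mode $n_j$ is hidden at $\varphi_j$.

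We have $(Mf_0)''=\rho f_0+2M'f_0'+Mf_0''$. Formulae~(\ref{Dn}), (\ref{sup}), (\ref{tip}) and~(\ref{osc}) give $D_n[f_0]=O(L_n^{3/2}/\mu_n)$. Since $p_n\ge\mu_n^{-o(1)}$,
\begin{equation}
\sup_n|D_n[f_0]|/p_n<\infty .
\label{base}
\end{equation}
By~(\ref{bn}), mode $n$ is hidden at $\varphi_j$ if and only if $D_n[\tilde f]=\gamma_{j,n}p_n$, where
$$
\gamma_{j,n}=-\frac1{p_n}\Bigl(D_n[f_0]+\frac{P_n\cos\varphi_j+RQ_n}{\sin\varphi_j\cos\varphi_j}\Bigr).
$$
The numbers $T_j=1+\sup_n|\gamma_{j,n}|$ are finite by~(\ref{lower}) and~(\ref{base}).

Fix $\epsilon\in(0,1/4)$. Apply Lemma~4 with the tolerances $\epsilon2^{-j}/T_j$ to obtain indices $n_1<n_2<\dots$ and functions $F_j$. For $\tilde f=\sum_jt_jF_j$, the required conditions become
$$
t_i+\sum_{j\ne i}\frac{D_{n_i}[F_j]}{p_{n_i}}\,t_j=\gamma_{i,n_i},\qquad i=1,2,\dots
$$
In the space of sequences with norm $\sup_j|t_j|/T_j$, the sum defines an operator of norm at most $\epsilon$, and the right-hand side has norm at most one. The system therefore has a solution with $|t_j|\le2T_j$. The series for $\tilde f$ converges in $C^2[0,l]$, and
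\begin{equation}
\|\tilde f\|_{C^2}\le2\epsilon,\qquad|D_n[\tilde f]|\le2\epsilon p_n\quad\mbox{for }n\notin\{n_1,n_2,\dots\}.
\label{rest}
\end{equation}
For small $\epsilon$ the function $f$ is positive, and we set $c_y=gc/f$.

To prove~(a), list each point of $E$ infinitely often in the sequence $\varphi_j$. Choose $f_0$ close to $gc/c_y^0$ in $C^2[0,l]$, and then take $\epsilon$ small.

To prove~(b), let $R=0$. Then
$$
\lambda_nb_n(\varphi)=(P_n+D_n[f]\sin\varphi)\cos\varphi,\qquad P_n\ne0 .
$$
For any beam, each mode is thus hidden at no more than one angle in $I$, and none is hidden at $0$. This proves necessity.

For sufficiency, list each angle as many times as its prescribed multiplicity. Apply~(\ref{base}) to the constant function $1$, and choose a constant $f_0>0$ so small that $|D_n[f_0]|\le p_n/2$ for all $n$. Take $\epsilon<\min\{f_0/2,1/4\}$. Mode $n_j$ is hidden at $\varphi_j$ and nowhere else. Every other mode has $|D_n[f]|<|P_n|$ by~(\ref{rest}), so it is never hidden. Hence $\nu$ is exactly the prescribed function. Finally, $|z_0''|\le Mf/c\le2f_0M/c$, so the sag is as small as required when $f_0$ is small. $\square$

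\medskip
A dense exceptional set also restricts what can be achieved at the remaining angles. Recall that a set is {\em residual} if it contains a countable intersection of open dense sets.

\medskip
{\bf Corollary.} {\em Take a beam from Theorem~3(a) with $E$ dense in $I$. Let $\Gamma$ be any bounded positive function on $[0,\infty)$ with $\Gamma(t)\to0$ as $t\to+\infty$. For a residual set of angles $\varphi\in I$, the feedback~(\ref{fb}) is asymptotically stabilizing, but there is no constant $C$ such that every $\xi_0\in D(A)$ admits a control $u\in L^1_{\rm loc}[0,\infty)$ with}
\begin{equation}
\|\xi(t)\|_X\le C\,\Gamma(t)\bigl(\|\xi_0\|_X+\|A\xi_0\|_X\bigr),\qquad t\ge0 .
\label{rate}
\end{equation}

{\em Proof.} Choose $t_n>0$ with $\Gamma(t_n)\le1/(n\mu_n^2)$. For each $N$, the set
$$
\bigcup_{n\ge N}\bigl\{\varphi\in I:\ |b_n(\varphi)|<1/(nt_n\mu_n^4)\bigr\}
$$
is open and contains $E$. Intersect these sets and remove the countably many exceptional angles. The result is residual, and Theorem~1 gives asymptotic stability at each of its points.

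Suppose that~(\ref{rate}) can be achieved at such a point. Take $n$ with $|b_n|<1/(nt_n\mu_n^4)$, and let $\xi_0=(e_n/\mu_n^2,0,0,0)$. Then $\|\xi(t)\|_X\le C\mu_n^2\Gamma(t)$, and in particular $|\omega(t)|\le C\mu_n^2$. By~(\ref{modal}), the function $Z=\mu_n^2\eta_n+{\rm i}(v_n-b_n\omega)$ satisfies
$$
\dot Z=-{\rm i}\mu_n^2Z+\mu_n^2b_n\omega,\qquad Z(0)=1 .
$$
Hence $|Z(t_n)|\ge1-C/n$. On the other hand, $|Z(t_n)|\le C\|\xi(t_n)\|_X\le C/n$. As $n$ can be arbitrarily large, this is a contradiction. $\square$

\medskip
{\bf Remark.} The examples need both the rough density and the sag. If the sag is omitted from $\psi$ and $R=0$, then $\lambda_nb_n=P_n\cos\varphi\ne0$ for every continuous density and every $\varphi\in I$. By Theorem~3(b), an arbitrarily small sag can replace this empty exceptional set by a dense one.

\section{Conclusions}

Under the hypotheses of~\cite{Zu}, the feedback for the turning motion is asymptotically stabilizing outside a countable set of raising angles. This set is finite when $\Lambda(\rho)<8\pi$ for $R=0$, or $\Lambda(\rho)<12\pi$ for $R>0$. At these thresholds it can be dense, with infinitely many hidden modes at each point of a dense subset. No other control law removes this obstruction.

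The results concern the linearized model, and the constants refer to stiffnesses of class $C^2$. For $R=0$ the possible exceptional sets are completely described. For $R>0$ we have shown that any countable set of nonzero angles is contained in an exceptional set, and an exact description remains open.

\begin{thebibliography}{99}

\bibitem{AB} W.~Arendt and C.~J.~K.~Batty, Tauberian theorems and stability of one-parameter semigroups, {\em Trans. Amer. Math. Soc.} 306 (1988), 837--852.

\bibitem{CZ} C.~Castro and E.~Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, {\em Arch. Ration. Mech. Anal.} 164 (2002), 39--72.

\bibitem{CBN} S.~Chatterjee, A.~Batra and V.~Natarajan, Motion planning and approximate controllability of a moving cantilever beam with a tip-mass, arXiv:2604.10750.

\bibitem{CPSST} R.~Chill, L.~Paunonen, D.~Seifert, R.~Stahn and Yu.~Tomilov, Non-uniform stability of damped contraction semigroups, arXiv:1911.04804.

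\bibitem{CDS} F.~Colombini, E.~De~Giorgi and S.~Spagnolo, Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps, {\em Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 6 (1979), 511--559.

\bibitem{FZ} F.~Fanelli and E.~Zuazua, Weak observability estimates for 1-D wave equations with rough coefficients, arXiv:1305.0530.

\bibitem{KZ} J.~Kalosha and A.~Zuyev, Asymptotic stabilization of a flexible beam with an attached mass, arXiv:2105.08439.

\bibitem{KS} W.~Krabs and G.~M.~Sklyar, On the controllability of a slowly rotating Timoshenko beam, {\em Z. Anal. Anwend.} 18 (1999), 437--448; On the stabilizability of a slowly rotating Timoshenko beam, {\em ibid.} 19 (2000), 131--145.

\bibitem{LN} W.~Leighton and Z.~Nehari, On the oscillation of solutions of self-adjoint linear differential equations of the fourth order, {\em Trans. Amer. Math. Soc.} 89 (1958), 325--377.

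\bibitem{LV} Yu.~I.~Lyubich and V\~u Qu\^oc Ph\'ong, Asymptotic stability of linear differential equations in Banach spaces, {\em Studia Math.} 88 (1988), 37--42.

\bibitem{Pazy} A.~Pazy, {\em Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.

\bibitem{Zu} A.~L.~Zuyev, Stabilization of the spatial oscillations of an elastic system model, arXiv:0707.2209.

\bibitem{ZuBook} A.~L.~Zuyev, {\em Partial Stabilization and Control of Distributed Parameter Systems with Elastic Elements}, Springer, 2015.

\bibitem{ZK} A.~Zuyev and J.~Kalosha, Polynomial convergence of an observer for an infinite-dimensional oscillating system, arXiv:2410.00989.

\end{thebibliography}

\end{document}
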